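# How Many Classes Can Pattern Percolation Produce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study the largest number of classes that a $k$-node pattern can have in an $n$-node graph under the pattern percolation relation of Teixeira, Cotta, Ribeiro and Meira. For cliques this number is $n^{k-1-o(1)}$, by a theorem of Gowers and Janzer. We characterize all labeled patterns that reach this value, and we prove that every other pattern has $O(n^{k-1-1/(k+2)})$ classes. In particular, cliques are the only connected unlabeled patterns that reach it. We also determine the exponent for four infinite families. It need not be an integer, and it is not monotone under adding edges: it is $5/2$ for the claw, $1$ for the paw and $2$ for the diamond. Finally, we place the exponent of the 4-cycle between $2.107$ and $5/2$.

## I. Introduction

Motif class counting, introduced by Teixeira et al. [1], scores a pattern by the number of classes into which its occurrences fall. Under their *pattern percolation* relation (PERC), two induced occurrences are equivalent if one can be turned into the other by exchanging one node at a time, always keeping the same pattern. For example, when the pattern is a clique, the classes are the communities of the clique percolation method [2].

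The ordinary count of any $k$-node pattern can have order $n^k$, as a blow-up of the pattern shows. All patterns therefore compete on the same scale. Is this still true for class counts? More precisely, *how many classes can a given pattern have in an $n$-node graph?* The answer gives the range of the score, and the worst-case output size of listing one occurrence per class.

To our knowledge, only special cases have been studied. For triangles, the question is equivalent to the Ruzsa–Szemerédi problem [3], whose answer is $n^{2-o(1)}$. A construction of Gowers and Janzer [4] gives $n^{k-1-o(1)}$ for the $k$-clique, and no pattern can exceed $n^{k-1}$. For general patterns, the closest result we know is an $o(n^{k-1})$ bound for graphs in which every class is a singleton [5].

**Contributions:** We decide, for every labeled pattern, whether it can have $n^{k-1-o(1)}$ classes. There are exactly two obstructions, and each costs a power of $n$ (Theorem 1). We then find the exponent for paths with an even number of nodes, and for all connected unlabeled patterns whose missing edges lie within three nodes (Theorems 2 and 3). Together with our bounds for the 4-cycle (Theorem 4), this gives Table I.

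| Pattern | Edges | Exponent |
|---|---|---|
| Path $P_4$ | 3 | $2$ |
| Claw $K_{1,3}$ | 3 | $5/2$ |
| Paw (triangle with a pendant edge) | 4 | $1$ |
| Cycle $C_4$ | 4 | between $2.107$ and $5/2$ |
| Diamond ($K_4$ minus an edge) | 5 | $2$ |
| Clique $K_4$ | 6 | $3$ (from [4]) |

*Table I. Growth of the maximum number of classes for the connected unlabeled 4-node patterns.*

Teixeira et al. caution against sparse patterns, which may percolate too easily. In the worst case, density is a poor guide. The claw is a tree, yet it can have polynomially more classes than the diamond can.

## II. Preliminaries

Graphs are simple and have node labels, and isomorphisms preserve labels. *Unlabeled* means that there is a single label. A *pattern* $P$ is a graph on $[k]=\{1,\dots,k\}$, where $k\ge3$. We do not require it to be connected. Implicit constants may depend on $k$.

A *copy* of $P$ in $G$ is a set of $k$ nodes that induces a graph isomorphic to $P$. Two copies are *adjacent* if they share $k-1$ nodes. The *classes* are the connected components of this adjacency relation, so all copies through a given $(k-1)$-set lie in one class.

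A node $w\notin S$ is a *substitute* for a copy $S$ if $S-x+w$ is a copy for some $x\in S$. A copy without substitutes is a class by itself.

**Problem statement:** Determine $\mathrm{cl}(n,P)$, the maximum number of classes of $P$ in a graph with at most $n$ nodes. We say that $P$ has *exponent* $\gamma$ if $\mathrm{cl}(n,P)=n^{\gamma+o(1)}$.

**Definition 1** (Stiff pattern). A node of $P$ is *mixed* if it has both a neighbor and a non-neighbor among the other nodes with its label. A *rewiring* is a pair $(j,D)$, with $\emptyset\ne D\subseteq[k]\setminus\{j\}$, such that flipping the adjacency between $j$ and each node of $D$ gives a pattern isomorphic to $P$. The pattern is *stiff* if it has no mixed node and no rewiring.

Every pattern with pairwise distinct labels is stiff. An unlabeled pattern is stiff iff it is complete or edgeless, since otherwise it has a mixed node.

**Frames.** A *frame* in $G$ is a list of disjoint node sets $V_1,\dots,V_k$ in which the nodes of $V_j$ carry the label of $j$. For $j\ne l$, nodes $x\in V_j$ and $y\in V_l$ *fit* if
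$$xy\in E(G)\iff jl\in E(P).$$
An *aligned copy* is a tuple $S=(S_1,\dots,S_k)\in V_1\times\dots\times V_k$ whose nodes fit pairwise. A family of aligned copies is *separated* if its members lie in distinct classes. A member of such a family is determined by any $k-1$ of its nodes.

Given $N$ copies from distinct classes, order each by an isomorphism with $P$. Put each node of $G$ in a random part, and discard it if its label is wrong. Each copy becomes aligned with probability $k^{-k}$. Hence some frame has a separated family consisting of at least $k^{-k}N$ of them.

For an aligned copy $S$ and $w\in V_j\setminus\{S_j\}$, let
$$D(w,S)=\{l\ne j:\ w\text{ does not fit }S_l\}.$$
For distinct $i,j\in[k]$, let $\Delta(i,j)$ be the set of nodes of $P$, other than $i$ and $j$, that are adjacent to exactly one of them.

**Lemma 1.** *Let $S$ be an aligned copy, $w\in V_j\setminus\{S_j\}$ and $D=D(w,S)$. Then $w$ is a substitute for $S$ in each of the following cases:*

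*(a) $D=\emptyset$, or $(j,D)$ is a rewiring;*

*(b) some $i\ne j$ with the label of $j$ satisfies $D\setminus\{i\}=\Delta(i,j)$ and $wS_j\in E(G)\iff ij\in E(P)$.*

*If $P$ has no rewiring, these are the only cases.*

*Proof.* In case (a), $S-S_j+w$ is a copy. Condition (b) says that $w$ and $S_i$ have the same label and the same neighbors in $S-S_i$, so $S-S_i+w$ is a copy.

Conversely, suppose that $S-S_i+w$ is a copy. Counting labels shows that $w$ has the label of $i$. If there is no rewiring, $w$ and $S_i$ must have the same neighbors in $S-S_i$. This gives $D=\emptyset$ when $i=j$, and (b) otherwise. ∎

## III. A Dichotomy for Percolation Classes

This section proves our main result.

**Theorem 1.** *If $P$ is stiff, then $\mathrm{cl}(n,P)=n^{k-1-o(1)}$. Otherwise,*
$$\mathrm{cl}(n,P)=O\big(n^{k-1-1/(k+2)}\big).$$

**Proof overview.** For the lower bound, we transfer the clique construction to $P$ and use the edges inside the parts to block substitutes. For the upper bound, we first note that a graph with many classes has many copies with few substitutes. At a mixed node, we then find two such copies through a common node $v$, together with many nodes $w$ that substitute into the first copy if $wv$ is an edge and into the second if it is not. A rewiring is handled in a similar way.

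### A. Building many classes (lower bound)

The next lemma is an integer-grid version of the construction of Gowers and Janzer [4], which is related to that of Behrend [6]. We prove it in the form that we need.

**Lemma 2.** *Fix $1\le r<s$. For large $m$, there are disjoint sets $U_1,\dots,U_s$ of size at most $m$, a symmetric compatibility relation between elements of different sets, and $m^{r-o(1)}$ words $u\in U_1\times\dots\times U_s$, such that:*

*(i) the entries of each word are pairwise compatible;*

*(ii) if $u$ is a word and $w\in U_j$ is compatible with $r$ of the entries $u_l$, $l\ne j$, then $w=u_j$.*

*Proof.* Put $d=\lceil\sqrt{\ln m}\rceil$, $B=rs^r$ and $L=\lfloor m^{1/d}/B\rfloor$. Let each $U_l$ be a copy of $[BL]^d$. For $x_0,\dots,x_{r-1}\in[L]^d$, form the tuple with entries
$$u_l=x_0+lx_1+\dots+l^{r-1}x_{r-1}.$$
This gives $L^{rd}=m^{r-o(1)}$ distinct tuples. Their matrices of squared distances take at most $(dB^2L^2)^{s^2}=m^{o(1)}$ values. Let $(\rho_{jl})$ be the most frequent matrix, and take the corresponding tuples as the words. Call $y\in U_j$ and $y'\in U_l$ compatible if $\|y-y'\|^2=\rho_{jl}$. Then (i) holds.

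For (ii), let $J$ consist of $j$ and the $r$ given indices. Put $\lambda_l=\prod_{h\in J\setminus\{l\}}(l-h)^{-1}$. By Lagrange interpolation, $\sum_{l\in J}\lambda_lp(l)=0$ for every polynomial $p$ of degree less than $r$. Hence $\sum\lambda_l=0$ and $\sum\lambda_lu_l=0$. The first equality implies that, for all vectors $y_l$,
$$\Big\|\sum_{l\in J}\lambda_ly_l\Big\|^2=-\sum_{l<h}\lambda_l\lambda_h\|y_l-y_h\|^2 .$$
Replacing $u_j$ by $w$ preserves the distances, so the linear combination still vanishes. Since $\lambda_j\ne0$, we get $w=u_j$. ∎

**Lemma 3.** *If $P$ is stiff, then $\mathrm{cl}(n,P)\ge n^{k-1-o(1)}$.*

*Proof.* Apply Lemma 2 with $r=k-1$, $s=k$ and $m=n/k$, and use the sets $U_j$ as the parts $V_j$. Choose the edges between parts so that two nodes fit iff they are compatible. Every word is then an aligned copy $S$.

Since no node is mixed, the nodes of each label form a clique or an independent set in $P$. Make $V_j$ independent if $j$ has a neighbor with its own label, and make it a clique otherwise. This excludes case (b) of Lemma 1. Property (ii) gives $D(w,S)\neq\emptyset$ for every $w\notin S$, which excludes case (a). Thus every word is a class by itself. ∎

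### B. Forcing classes to merge (upper bound)

Let $G$ have at most $n$ nodes and $N=\delta n^{k-1}$ classes, where $0<\delta\le1$. Put $\varepsilon=2^{-k-1}k^{-k}$. We begin by choosing convenient representatives.

**Lemma 4.** *Some frame in $G$ has a nonempty separated family $\mathcal F$ such that, for every $S\in\mathcal F$:*

*(i) $S$ has at most $2/\delta$ substitutes;*

*(ii) for every $T\subseteq[k]$, at least $\varepsilon\delta n^{k-1-|T|}$ members of $\mathcal F$ agree with $S$ in the positions of $T$.*

*Proof.* Choose one representative from each class. If $w$ is a substitute for a representative $S$, then $w$ and some $k-2$ other nodes lie in a copy in the class of $S$. These nodes determine the class, and hence $S$. There are therefore at most $n^{k-1}$ such pairs $(S,w)$, and at least $N/2$ representatives satisfy (i). From them, we obtain a separated family of size at least $k^{-k}N/2$.

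While (ii) fails for some $S$ and $T$, delete all members that agree with $S$ on $T$. Each $T$ is used at most $n^{|T|}$ times. Fewer than $2^k\varepsilon N=k^{-k}N/2$ members are deleted in total, so some remain. ∎

The following observation lets us certify that two nodes do not fit.

**Lemma 5.** *If distinct $S,S'\in\mathcal F$ agree outside positions $j$ and $l$, then $S'_j$ does not fit $S_l$.*

*Proof.* Since $\mathcal F$ is separated, they differ in both positions. If $S'_j$ fits $S_l$, then $S-S_j+S'_j$ is a copy adjacent to both, which is impossible. ∎

We now treat the two obstructions.

**Lemma 6.** *If $P$ has a mixed node, then $\delta=O(n^{-1/(k+2)})$.*

*Proof.* Let $j$ be mixed, with a neighbor $i$ and a non-neighbor $i'$ of the same label. Put $D=\Delta(i,j)$, $D'=\Delta(i',j)$ and $Q=D\cup D'$.

A *fan* is a tuple $(S,S',(R^l)_{l\in Q})$ of members of $\mathcal F$, not necessarily distinct, that all have the same $j$-th node and satisfy
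$$R^l_l=S_l\quad(l\in D),\qquad R^l_l=S'_l\quad(l\in D').$$
The common $j$-th node is its *center*. To build a fan, choose $S$, then choose $S'$ agreeing with $S$ on $\{j\}\cup(D\cap D')$, and then choose each $R^l$ with positions $j$ and $l$ prescribed. By Lemma 4(ii), the number of fans is at least
$$(\varepsilon\delta)^{|Q|+2}\,n^{(k-1)+(k-2-|D\cap D'|)+(k-3)|Q|}. \tag{1}$$

The *trace* of a fan is the indexed list of the following nodes:

- $S_l$ for $l\notin D\cup\{i,j\}$;
- $S'_l$ for $l\notin D'\cup\{i',j\}$;
- $R^l_h$ for $l\in Q$ and $h\notin\{j,l\}$.

Its length is
$$2(k-2)-|D|-|D'|+(k-2)|Q|=2k-4-|D\cap D'|+(k-3)|Q|,$$
which is one less than the exponent of $n$ in (1).

The trace and the center determine the fan. Indeed, they give $k-1$ nodes of each $R^l$, and hence $R^l$ itself. We then know $S$ outside position $i$ and $S'$ outside position $i'$, which determines both. Since $|Q|\le k-1$, some trace is shared by fans with at least $(\varepsilon\delta)^{k+1}n$ distinct centers.

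Fix one of these fans $(S,S',(R^l))$, with center $v$. Let $w\ne v$ be the center of another, $(\tilde S,\tilde S',(\tilde R^l))$. For $l\notin D\cup\{i,j\}$, the node $w$ fits $\tilde S_l=S_l$. For $l\in D$, Lemma 5 applied to $R^l$ and $\tilde R^l$ shows that $w$ does not fit $R^l_l=S_l$. The same argument applies to $S'$, so
$$D(w,S)\setminus\{i\}=\Delta(i,j),\qquad D(w,S')\setminus\{i'\}=\Delta(i',j).$$
By Lemma 1(b), $w$ is a substitute for $S$ if $wv$ is an edge, and for $S'$ otherwise. Lemma 4(i) now gives
$$(\varepsilon\delta)^{k+1}n\le1+4/\delta\le5/\delta. \qquad ∎$$

**Lemma 7.** *If $P$ has a rewiring, then $\delta=O(n^{-1/(k+1)})$.*

*Proof.* We may assume that $\varepsilon\delta n\ge2$. Let $(j,D)$ be a rewiring, fix $i\in D$, and put $Q=D\setminus\{i\}$.

This time, a fan is a tuple $(S,S',(R^l)_{l\in Q})$ of members of $\mathcal F$ in which $R^l$ agrees with $S$ on $\{j,l\}$, and $S'\ne S$ agrees with $S$ outside $\{i,j\}$. Its center is $S_j$. Given $S$, there are at least $\varepsilon\delta n-1\geq\varepsilon\delta n/2$ choices of $S'$. The number of fans is thus at least
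$$\tfrac12(\varepsilon\delta)^{|Q|+2}\,n^{k+(k-3)|Q|}.$$

The trace lists $S_l$ for $l\notin D\cup\{j\}$, the node $S'_i$, and $R^l_h$ for $l\in Q$ and $h\notin\{j,l\}$. It has length $k-1+(k-3)|Q|$. The trace and the center determine each $R^l$, then $S$, and then $S'$. Since $|Q|\le k-2$, some trace is shared by fans with at least $\frac12(\varepsilon\delta)^kn$ distinct centers.

Fix one of these fans, and let $w$ be the center of another, marked by tildes. As before, $w$ fits $S_l=S'_l$ for $l\notin D\cup\{j\}$, and does not fit $S_l=S'_l$ for $l\in Q$. By Lemma 5 applied to $\tilde S$ and $\tilde S'$, it also does not fit $\tilde S'_i=S'_i$. Hence $w\ne S'_j$ and $D(w,S')=D$. By Lemma 1(a), $w$ is a substitute for $S'$. Therefore $\frac12(\varepsilon\delta)^kn\le1+2/\delta$. ∎

*Proof of Theorem 1.* We always have $\mathrm{cl}(n,P)\le n^{k-1}$, so Lemma 3 settles the stiff case. Lemmas 6 and 7 cover all other patterns. ∎

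## IV. Evaluating the Exponent

In this section we obtain sharper bounds for specific unlabeled patterns. We write $P_k$ for the $k$-node path, and $K_k-H$ for the clique with the edges of one copy of $H$ removed.

Several upper bounds use the following form of the classical halving argument for subgraphs of hypercubes [7].

**Lemma 8.** *Let $\Gamma$ be a graph on $N\geq1$ nodes, with a set $X_u$ assigned to each node $u$. Suppose that $X_u\triangle X_v$ is nonempty for each edge $uv$, and that these sets are disjoint for distinct edges with a common end. Then $\Gamma$ has at most $N\log_2N$ edges.*

*Proof.* If there is an edge, some element belongs to some, but not all, of the sets $X_u$. It splits the nodes into parts of sizes $1\le N_1\le N_2$, and the edges between the parts form a matching. By induction, the number of edges is at most $N_1\log_2N_1+N_2\log_2N_2+N_1\le N\log_2N$. ∎

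### A. Application: quasi-cliques

**Theorem 2.** *For $k\ge4$, the patterns $K_k-K_2$, $K_k-P_3$ and $K_k-K_3$ have exponents $k-2$, $k-3$ and $k-3/2$, respectively.*

For $k=4$, these are the diamond, the paw and the claw. The upper bounds reduce to small patterns, which we treat first.

**Lemma 9.** *In a connected graph, all copies of $P_3$ lie in one class. Moreover, $\mathrm{cl}(n,P_3)\le n$ and $\mathrm{cl}(n,K_4-P_3)\le n$.*

*Proof.* Suppose that $w\notin S$ has a neighbor in a copy $S$. Then $S+w$ is connected and not complete, so it contains a copy through $w$. This copy is adjacent to $S$. Hence, in a connected graph, every class covers all nodes.

If there were two classes, we could therefore choose copies $S,S'$ from different classes with a common node $u$. It would be their only common node. Let $w\in S'$ be a neighbor of $u$. If some $y\in S-u$ were adjacent to exactly one of $u$ and $w$, then $\{u,w,y\}$ would be a copy adjacent to both $S$ and $S'$. So $u$ and $w$ have the same neighbors in $S-u$, and $S-u+w$ is in the class of $S$.

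Repeating this along $S'$ shows that all three of its nodes have the same neighbors in $S-u$. Let $y$ be one of these neighbors, and let $x,x'$ be the ends of $S'$. The copy $\{x,y,x'\}$ is adjacent to both $S'$ and $S-u+x$, a contradiction. This proves the claims about $P_3$.

For the paw, complement both the graph and the pattern. The pattern becomes a $P_3$ plus an isolated node. For a node $z$, let $G_z$ be the graph obtained by deleting $z$ and its neighbors, and let $t(z)$ be the number of non-complete components of $G_z$. For each such component $C$, the copies formed by $z$ and a $P_3$ in $C$ lie in one class. Let the pair $(z,C)$ give weight $1/t(z)$ to that class. The total weight is at most $n$.

Given a class, choose a contributing pair $(z,C)$ with $t=t(z)$ as large as possible, and fix a copy $S$ of $P_3$ in $C$. Pick one node $z'$ from each of the other $t-1$ non-complete components of $G_z$. Each $S+z'$ lies in the same class, so each $z'$ contributes at least $1/t$. Together with $z$, they give the class weight at least 1. ∎

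**Lemma 10.** *If $P$ is the claw or the 4-cycle, then $\mathrm{cl}(n,P)=O(n^{5/2}\sqrt{\log n})$.*

*Proof.* Number $P$ so that nodes 1 and 2 are non-adjacent and are both adjacent to 4. Node 3 is adjacent only to 4 in the claw, and only to 1 and 2 in the cycle. In both cases,
$$\Delta(2,1)=\emptyset,\qquad \Delta(4,1)=\{2,3\}.$$

It suffices to bound the size of a separated family. Represent each member by the triple $T=(a,b,c)$ of its first three nodes. Let $Z(T)$ be the set of all nodes $z$ of $G$ for which $(a,b,c,z)$ is a copy in this order. All these copies lie in the class of the member.

For $s$ a power of two, let $\mathcal F_s$ consist of the triples with $s\le|Z(T)|<2s$. Let $\mathcal F_{s,z}$ consist of those that also have $z\in Z(T)$. We will show that
$$|\mathcal F_{s,z}|\le n^{3/2}\sqrt{8s\log_2n}. \tag{2}$$
Since $s|\mathcal F_s|\le\sum_z|\mathcal F_{s,z}|$, the lemma then follows by summing over $s$.

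Fix $s$ and $z$, and consider only triples in $\mathcal F_{s,z}$. Any two share at most one node. For $a\in V_1$, let $f(a)$ be the number of triples containing $a$. For $c_0\in V_3$, let $W=W(c_0)$ be the set of first nodes of the triples containing $c_0$.

All nodes of $W$ are adjacent to $z$. Also, $W$ is a clique: two non-adjacent nodes $a,a'\in W$ would give a copy $(a,a',c_0,z)$ that joins two classes. We claim that
$$\sum_{a\in W}f(a)\le8sn\log_2n. \tag{3}$$

Form $W'$ by keeping each node of $W$ independently with probability $1/(4s)$. A triple $T=(a,b,c)$ with $a\in W$ *survives* if $a\in W'$ and $W'\cap Z(T)=\emptyset$. Since $a\notin Z(T)$, this has probability at least $1/(8s)$.

Regard each survivor as an edge $bc$ of a graph on $V_2\cup V_3$. Let $X_b$ be the set of nodes of $W'$ that fit $b$, and let $X_c$ be the set of those that do not fit $c$.

Consider a survivor $T$. A node of $W'$ that fits neither $b$ nor $c$ differs from $a$, so it is adjacent to $a$. Since $\Delta(4,1)=\{2,3\}$, it would lie in $Z(T)$, which is excluded. Hence $X_b\triangle X_c$ consists of the nodes of $W'$ that fit both $b$ and $c$. It contains $a$, and each of its nodes $w$ gives a copy $(w,b,c,z)$ in the class of $T$. For two survivors sharing $b$ or $c$, a common such $w$ would join their classes.

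Lemma 8 therefore bounds the number of survivors by $n\log_2n$, and taking expectations proves (3).

Each $a$ lies in exactly $f(a)$ of the sets $W(c_0)$. Summing (3) over $c_0$ gives $\sum_af(a)^2\le8sn^2\log_2n$, and (2) follows by the Cauchy–Schwarz inequality. ∎

The matching construction superimposes three sets of words.

**Lemma 11.** *For $k\ge4$, we have $\mathrm{cl}(n,K_k-K_3)\ge n^{k-3/2-o(1)}$.*

*Proof.* Let $\{1,2,3\}$ be the missing triangle. A rewiring would have to preserve the number of missing edges at the rewired node, and the missing edges would again have to form a triangle. Hence there is no rewiring.

Put $T_1=\{2,3\}$, $T_2=[k]\setminus\{2\}$ and $T_3=[k]\setminus\{3\}$. Apply Lemma 2 to each index set $T_h$, with $r=|T_h|-1$ and $m=\sqrt{n/k}$, obtaining sets $U^h_j$ for $j\in T_h$. Let
$$V_j=\prod_{h:\,j\in T_h}U^h_j .$$
Every $j$ lies in exactly two of the sets $T_h$, so $|V_j|\le n/k$.

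Make $x\in V_j$ and $y\in V_l$ fit iff their $h$-coordinates are compatible for every $h$ with $j,l\in T_h$. For $j\ge4$, make $V_j$ independent. For $j\le3$, join two distinct nodes of $V_j$ iff they agree in one coordinate.

A choice of one word for each $T_h$ gives an aligned copy $S$. There are $m^{1+2(k-2)-o(1)}=n^{k-3/2-o(1)}$ such copies, and we show that they have no substitutes. Let $w\in V_j\setminus\{S_j\}$ and $D=D(w,S)$. If $w$ differs from $S_j$ in coordinate $h$, then $D$ meets $T_h$, by Lemma 2(ii). This excludes case (a) of Lemma 1.

Case (b) is impossible for $j\ge4$, because $j$ is adjacent to all other nodes and $V_j$ is independent. Suppose that it holds for some $j\le3$ and some $i$.

- If $i\le3$, then $D\subseteq\{i\}$, and $w$ is not adjacent to $S_j$. They thus differ in both coordinates, including coordinate $i$. So $D$ meets $T_i$, although $i\notin T_i$.
- If $i\ge4$, then $D\supseteq\{1,2,3\}\setminus\{j\}$, and $w$ agrees with $S_j$ in some coordinate $h$. Write $\{1,2,3\}=\{j,h,l\}$. Since $T_h$ is the only one of the three sets containing both $j$ and $l$, the node $w$ fits $S_l$, although $l\in D$.

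Both cases are contradictory. ∎

*Proof of Theorem 2.* Let $P^+$ be obtained from $P$ by adding a node adjacent to all others. Each class of $P^+$ arises from a node $z$ and a class of $P$ in the neighborhood of $z$. Hence $\mathrm{cl}(n,P^+)\le n\cdot\mathrm{cl}(n,P)$. Starting from $P_3$, the paw and the claw, Lemmas 9 and 10 give the three upper bounds.

Lemma 11 gives the lower bound for $K_k-K_3$. For the other two patterns, apply Lemma 2 with $s=k$, $m=n/k$ and $r$ equal to the minimum degree of $P$, which is $k-2$ or $k-3$. Join $x\in U_j$ to $y\in U_l$ iff they are compatible and $jl\in E(P)$, and add no other edges. Every word is a copy. A substitute would have at least $r$ neighbors in it, contrary to Lemma 2(ii). ∎

### B. Application: paths

**Theorem 3.** *If $P$ has a rewiring $(j,D)$ with $|D|=2$, then $\mathrm{cl}(n,P)=O(n^{k-2}\log n)$. For even $k\ge4$, the path $P_k$ has exponent $k-2$.*

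*Proof.* Write $D=\{l,h\}$. Take a separated family, and fix the nodes in the $k-3$ positions other than $j,l,h$. Let $W$ be the set of nodes of $V_j$ that fit all of them. Regard each member $S$ through the fixed nodes as an edge $S_lS_h$. Assign to $x\in V_l$ the nodes of $W$ that fit $x$, and to $y\in V_h$ those that do not fit $y$.

The symmetric difference along the edge of $S$ consists of the nodes that fit both ends or neither end. It contains $S_j$, and each of its nodes forms a copy with $S-S_j$. A node common to two such sets, for edges with a common end, would join two classes. By Lemma 8, at most $n\log_2n$ members pass through the fixed nodes. This proves the first claim. It applies to the path $1,2,\dots,k$, with the rewiring $(1,\{2,k\})$.

For the lower bound, apply Lemma 2 separately to the odd and the even positions, with $s=k/2$, $r=s-1$ and $m=n/k$. Nodes in distinct parts of equal parity fit iff they are compatible. Nodes in parts of opposite parity always fit. Make $V_1$ and $V_k$ independent, and make the other parts cliques. Pairs of words give $n^{k-2-o(1)}$ aligned copies $S$.

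Let $w\in V_j\setminus\{S_j\}$. By Lemma 2(ii), $w$ is adjacent to some $S_l$ with $l\ne j$ of the same parity as $j$. If $1<j<k$, it is also adjacent to $S_{j-1}$, $S_j$ and $S_{j+1}$. Having four neighbors in $S$, it is not a substitute.

By symmetry, it remains to consider $j=1$. Suppose that $S-S_i+w$ is a path. Taking $i=1$ leaves a cycle, and taking $i=2$ isolates $S_1$. So $i=3$, as otherwise $S_2$ has degree three. Then $w$ must be adjacent to an end of the path $S_4,\dots,S_k$. Both ends have even positions, but $S_2$ is the only neighbor of $w$ in an even position. ∎

### C. Application: the 4-cycle

The complement of a perfect matching has order $n^2$ classes of 4-cycles. A construction from binary codes does polynomially better.

**Theorem 4.** *We have $\mathrm{cl}(n,C_4)=\Omega(n^{2.107})$ and $\mathrm{cl}(n,C_4)=O(n^{5/2}\sqrt{\log n})$.*

*Proof.* The upper bound is Lemma 10. For the lower bound, let $d=\lfloor\log_2n\rfloor$ be large and put $\beta=2/\sqrt3$. Choose $h$ with
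$$\binom dh\beta^h\ge\frac{(1+\beta)^d}{d+1},$$
and put $m=\lfloor h\log_2\beta\rfloor-2$. Since $\beta>1$, the value $h$ grows linearly with $d$, so $m\ge2$.

Choose points $g_1,\dots,g_d\in\mathbb F_2^m$ independently and uniformly. Call $T\subseteq[d]$ *blocking* if its points meet every affine subspace of codimension two. There are at most $4^{m+1}$ such subspaces, so a given $h$-set fails to be blocking with probability at most $4^{m+1}(3/4)^h\le1/4$. Fix the points so that at least half of the $h$-sets are blocking.

The nodes of $G$ are the subsets of $[d]$. Join distinct nodes $x,y$ iff the points indexed by $x\triangle y$ lie in an affine hyperplane. For such a hyperplane $H$, write $\bar H$ for the complementary one, and put $T_H=\{i\in T:g_i\in H\}$.

Suppose that $T=x\triangle y$ is blocking. Then $x$ and $y$ are non-adjacent. If $w$ is a common neighbor, the points of $x\triangle w$ and of $w\triangle y$ lie in hyperplanes $H$ and $H'$. These cover the points of $T$. Unless $H'=\bar H$, the complement of $H\cup H'$ contains an affine subspace of codimension two. Hence $H'=\bar H$, and $w$ equals
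$$w_H=x\triangle T_H .$$
Conversely, every $w_H$ is a common neighbor of $x$ and $y$.

If $H$ and $H'$ are not parallel, then $H\triangle H'$ is a hyperplane and $w_H\triangle w_{H'}=T_{H\triangle H'}\ne\emptyset$. These two nodes are therefore adjacent. On the other hand, $w_H\triangle w_{\bar H}=T$. Thus $\{x,y,w_H,w_{\bar H}\}$ is an induced 4-cycle in which neither $w_H$ nor $w_{\bar H}$ can be replaced. Its other diagonal has the same difference $T$, so neither $x$ nor $y$ can be replaced. The cycle is a class by itself.

There are at least $2^d\binom dh(2^m-1)$ triples $(x,T,H)$, and each cycle arises from at most eight. The number of classes is thus $\Omega\big(2^d(1+\beta)^d/d\big)$. Finally, $1+\log_2(1+\beta)>2.107$. ∎

## V. Related Work

The closest work is that of Gowers and Janzer [4]. Extending the lower bound of Ruzsa and Szemerédi [3], they construct graphs with $n^{r-o(1)}$ copies of $K_s$ in which each $K_r$ lies in at most one $K_s$. Their result supplies the clique case of Theorem 1 and the idea of Lemma 2.

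Zhang et al. [5] count induced copies of a general pattern when all pairwise intersection sizes belong to a prescribed set. For the set $\{0,\dots,k-2\}$, their general bound is $o(n^{k-1})$. Theorem 1 improves this by a power of $n$ for every unlabeled pattern that is neither complete nor edgeless, and it allows classes of any size.

In another direction, PERC classes are the components of a token jumping reconfiguration graph. Hanaka et al. [8] and Suga et al. [9] study the complexity of reachability in such graphs, and Bousquet et al. [10] study their largest diameter for independent sets. In random graphs, percolation thresholds were found for cliques by Bollobás and Riordan [11] and for squares by Behrstock et al. [12].

Several of our tools have earlier counterparts. Counting glued configurations and then recovering them from a few coordinates, as in Lemmas 6 and 7, is in the spirit of Katz and Tao [13]. Our use of Lemma 8 resembles the lower bound for two-query linear locally decodable codes [14]. The union bound in Theorem 4 is the standard one for random intersecting codes [15].

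## VI. Conclusions

This paper determines which labeled patterns can have $n^{k-1-o(1)}$ percolation classes: exactly the stiff ones. In particular, we saw that (1) class counts of patterns with the same number of nodes can have polynomially different ranges, and (2) these ranges can have fractional exponents and are not ordered by density.

Two gaps remain. For $k\ge4$, the smallest loss in the exponent among non-stiff patterns lies between $1/(k+2)$ and $1/2$, and we do not know whether $1/2$ is the truth. We have also not determined the exponent of the 4-cycle.
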